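# Selecting Far Fewer Hypotheses than Boosting Takes Time $M^{\Omega(k)}$ When $k$ of $M$ Suffice, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

Boosting, Margins, Feature Selection, Parameterized Inapproximability, Lossless Hashing

## Abstract

Suppose that we have $N$ examples and $M$ weak hypotheses, and that $k$ of the hypotheses attain the maximum margin. Boosting comes within $\nu$ of this margin with $O(\ln N/\nu^2)$ hypotheses, linear programming attains it with $N$, and exhaustive search finds $k$ in time $M^{k+O(1)}$. Assuming the randomized Exponential Time Hypothesis (ETH), we show that for every sufficiently large constant $k$ each of the following takes worst-case time $M^{\Omega(k)}$:

- coming within $\nu$ of the maximum margin with $\eta\ln N/\nu^2$ hypotheses, where $\eta>0$ is an absolute constant and $N^{-0.49}\le\nu\le\eta$;
- attaining the maximum margin with $N-1$ hypotheses;
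- separating the examples with $\eta N/(k^3\ln N)$ hypotheses, using arbitrary real weights and a bias.

The first result holds for $\pm1$ valued hypotheses and the other two for hypotheses with range $[-1,1]$. For fixed $k$, the hard datasets have $M$ polynomial in $N$. With $\eta$ replaced by an inverse polynomial in $k$, all three tasks are also W[1]-hard under randomized reductions.

## 1. Introduction

In this paper we ask how much time it takes to find a small ensemble of large margin when such an ensemble exists. Warmuth, Liao and Rätsch (2006) take small size and large margin as the objective of boosting. Their algorithm TotalBoost$_\nu$, given a weak learner of maximum edge, comes within $\nu$ of the maximum margin with at most $\lceil 2\ln N/\nu^2\rceil$ hypotheses. AdaBoost$^*_\nu$ has a bound of the same order (Rätsch & Warmuth, 2005), and a basic solution of the linear program behind LPBoost has at most $N$ hypotheses.

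In their experiments on redundant features, the totally corrective algorithms return much smaller ensembles than the corrective ones, and Warmuth et al. suggest them for feature selection. One of their datasets has up to 100,000 features and is labeled by a vote of five variables. However, none of the above bounds improves when a constant number $k$ of hypotheses suffices. We could try all subsets of size $k$, but this takes about $M^k$ steps. One would like a method in between, for example one that spends time $M^{\sqrt k}$ and returns $2^k\ln N$ hypotheses however small $\nu$ is.

We show that under the randomized ETH there is no such method. For large constant $k$ and $N^{-0.49}\le\nu\le\eta$, improving the bound of TotalBoost$_\nu$ by a certain absolute constant factor already takes time $M^{\Omega(k)}$. For real valued hypotheses, so does improving the linear programming bound by a single hypothesis. These results (Theorem 1) are optimal up to constant factors both in the size of the ensemble and in the exponent of the running time.

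The lower bounds of Klein and Young (1999) and Grønlund et al. (2019) concern datasets that have no small ensemble. Computational lower bounds are known for sparse solutions of linear relations (Amaldi & Kann, 1998), sparse voting classifiers (Goldberg & Eckstein, 2012), sparse regression (Foster et al., 2015; H. Lin et al., 2026) and sparse vectors in subspaces (Bhattiprolu et al., 2024). A result that excludes all polynomial time algorithms must let $k$ grow with the input, since exhaustive search is polynomial for constant $k$.

For constant $k$, the closest results are for set cover. Karthik et al. (2019) show under ETH that an approximation factor of $(\log N)^{1/\mathrm{poly}(k)}$ requires an exponent linear in $k$. Larger factors were obtained by Lin (2019), and nearly logarithmic ones by Lin and Zheng (2026). This route cannot pass the factor $1+\ln N$ of the greedy algorithm. Our gaps go up to $k$ versus $N$. To our knowledge, no gap polynomial in the size of the dataset was known for constant $k$.

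The difficulty is that an ensemble of size $K\gg k$ can assign a distribution over $K$ values to each of $k$ variables. Such distributions can be locally consistent when no global assignment exists. Guruswami, Ren and Sandeep (2024) rule out short lists of values by a product construction, but their number of variables grows with the list size. Our idea is to record *hashes of all values* in a single variable. A lossless hash function lets us decode nearly all values from this one variable, and decoding produces a global assignment. The number of hash functions needed depends on the compression ratio and does not grow with $K$.

## 2. Preliminaries

A dataset is an $N\times M$ matrix $U$ with entries $y\,h(\mathbf x)\in[-1,1]$. It has a row for each example $(\mathbf x,y)$ and a column for each hypothesis $h$. Every such matrix arises in this way, with any labels $y\in\{\pm1\}$. The entries are rationals whose length is bounded by a fixed polynomial in $M$.

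The *margin* of a weight vector $\boldsymbol\alpha$ is the smallest entry of $U\boldsymbol\alpha$. The *size* of a vector is its number of non-zero components. Let $\rho^*$ be the largest margin of a probability vector. The dataset is *$k$-sparse* if $\rho^*>0$ and a probability vector of size at most $k$ attains $\rho^*$. For a parameter $\eta>0$ we consider three tasks.

**Task 1.** For $\pm1$ valued hypotheses and a given rational $\nu\in[N^{-0.49},\eta]$, find $\boldsymbol\alpha$ of margin at least $\rho^*-\nu$ and size at most $\eta\ln N/\nu^2$.

**Task 2.** Find $\boldsymbol\alpha$ of margin at least $\rho^*$ and size at most $N-1$.

**Task 3.** Find a real vector $\boldsymbol\alpha$ of size at most $\eta N/(k^3\ln N)$ and a bias that strictly separate the examples.

In Tasks 1 and 2 we allow any $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1\le1$, so complemented hypotheses may be used. An algorithm *solves* a task if it succeeds with probability $2/3$ on every $k$-sparse dataset with $N\le M\le N^{k^2}$ for which the size bound is at least $k$. Solving a linear program for each set of $k$ columns does all three tasks in time $M^{k+O(1)}$.

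**Assumption (randomized ETH):** There is a constant $c_E>0$ such that no bounded-error randomized algorithm decides 3-SAT in time $O(2^{c_En})$.

By the sparsification lemma (Impagliazzo et al., 2001) and the usual copying of variables, we may take $n$ to be the number of literal occurrences. We may also assume that each clause has at most three literals and each variable occurs at most three times.

Our reductions pass through an intermediate problem. A *matching system* of order $D$ has disjoint non-empty finite sets of *states* $\Lambda_1,\dots,\Lambda_D$ (the left blocks) and $\Lambda'_1,\dots,\Lambda'_D$ (the right blocks). For each pair $(i,j)$ it has maps $\pi_{ij}$ on $\Lambda_i$ and $\pi'_{ij}$ on $\Lambda'_j$ into a common set. A *solution* picks one state per block so that $\pi_{ij}(\lambda_i)=\pi'_{ij}(\lambda'_j)$ for all $i,j$. The *mismatch* of distributions $\mu_i,\mu'_j$ on the blocks is

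$$\frac1{D^2}\sum_{i,j}\|\pi_{ij}\mu_i-\pi'_{ij}\mu'_j\|_1,$$

where $\pi\mu$ is the image of $\mu$ under $\pi$. The system is *$(N,\delta)$-inconsistent* if the mismatch is at least $\delta$ whenever every distribution has size at most $N$.

We also need lossless hashing. Let $g:X\to[B]$ be a function and $\omega\ge0$ a weight vector on $X$. Decode each hash value to an element of largest weight in its bucket, and let $\mathrm{loss}_g(\omega)$ be the total weight of the elements that are not recovered. The next lemma is the standard fact that random graphs are lossless expanders (see Capalbo et al., 2002), in the weighted form used by Berinde et al. (2008).

**Lemma 1** *Let $g_1,\dots,g_D:X\to[B]$ be independent random functions, let $0<\epsilon<1$, and assume $\epsilon D\ln\frac{\epsilon B}{eK}\ge\ln(200|X|)$. With probability at least $0.99$, every $\omega\ge0$ of size at most $K$ satisfies $\frac1D\sum_\sigma\mathrm{loss}_{g_\sigma}(\omega)\le\epsilon\|\omega\|_1$.*

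**Proof** First let $\omega$ be the indicator of a set of $j\le K$ elements, and reveal its $jD$ hash values one by one. The summed loss counts the values that repeat an earlier value of the same function. Each value does so with conditional probability at most $K/B$. Hence $r=\lceil\epsilon jD\rceil$ repeats occur with probability at most

$$\binom{jD}{r}\Big(\frac KB\Big)^r\le\Big(\frac{eK}{\epsilon B}\Big)^{\epsilon jD}\le(200|X|)^{-j}.$$

Summing over all non-empty sets gives less than $0.01$. For general $\omega$, use $\mathrm{loss}_g(\omega)=\int_0^\infty\mathrm{loss}_g(\mathbf 1_{\omega>z})\,dz$. ■

## 3. From Matching Systems to Datasets

Consider a matching system of order $D$ with $J$ states in total. Each state will become a hypothesis.

For each shift $\tau\in\mathbb Z_D$, pair left block $i$ with right block $j=i+\tau$ and define a matrix $A_\tau$ as follows. The column of $\lambda\in\Lambda_i$ has $+1$ in row $(i,\pi_{ij}(\lambda))$. The column of $\lambda'\in\Lambda'_j$ has $-1$ in row $(i,\pi'_{ij}(\lambda'))$. All other entries are zero, and we pad with zero rows so that $A_\tau$ is $J\times J$.

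Every column has exactly one non-zero entry, so $A_\tau$ increases neither the size nor the 1-norm of a vector. The indicator vector of a solution lies in the kernel of every $A_\tau$.

**Lemma 2** *If the system is $(N,\delta)$-inconsistent, then every $\boldsymbol\beta\ge0$ of size at most $N$ satisfies $\frac1D\sum_\tau\|A_\tau\boldsymbol\beta\|_1\ge\delta_1\|\boldsymbol\beta\|_1$, where $\delta_1=\delta/8$.*

**Proof** Scale so that $\|\boldsymbol\beta\|_1=2D$. Let $\beta_i,\beta'_j$ be the restrictions to the blocks and $m_i,m'_j$ their masses. The average masses $\bar m,\bar m'$ of the two sides sum to $2$. Let $\bar e$ be the average of $e_{ij}=\|\pi_{ij}\beta_i-\pi'_{ij}\beta'_j\|_1$. The left side of the claimed inequality equals $D\bar e$.

Since $|m_i-m'_j|\le e_{ij}$, the average of $|m_i-\bar m'|$ is at most $\bar e$, and $|\bar m'-1|=|\bar m-\bar m'|/2\le\bar e/2$. So the average of $|m_i-1|$ is at most $3\bar e/2$, and the same holds on the right.

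Normalize each block to a distribution, using a point mass if the block has mass zero. This moves $\beta_i$ by $|m_i-1|$ in 1-norm, and similarly for $\beta'_j$. Therefore $\delta\le\bar e+3\bar e$, and $D\bar e\ge D\delta/4=\delta_1\|\boldsymbol\beta\|_1$. ■

A small vector of large 1-norm is detected by random signs. We use the splitting argument of Montgomery-Smith (1990); see Litvak et al. (2005) for closely related uniform bounds.

**Lemma 3** *Let $1\le b\le K$ be integers and draw $T\ge11^b\,(K\ln(41JK^2)+5)$ random vectors $\boldsymbol\xi\in\{\pm1\}^J$. With probability at least $0.99$, for every $\mathbf r\in\mathbb R^J$ of size at most $K$ one of them satisfies $\boldsymbol\xi\cdot\mathbf r\ge\frac14\sqrt{b/K}\,\|\mathbf r\|_1$.*

**Proof** Let $\theta=\sqrt{b/K}$ and $\|\mathbf r\|_1=1$. Round the components towards zero to multiples of $1/(20K^2)$. The result $\tilde{\mathbf r}$ is one of at most $(41JK^2)^K$ vectors, and $\|\mathbf r-\tilde{\mathbf r}\|_1\le\theta/20\le1/20$.

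For any $\mathbf v$ we have $\mathbb E(\boldsymbol\xi\cdot\mathbf v)^4\le3\|\mathbf v\|_2^4$. The Paley–Zygmund inequality and symmetry give $\Pr[\boldsymbol\xi\cdot\mathbf v\ge\|\mathbf v\|_2/2]\ge3/32>1/11$. Split the support of $\tilde{\mathbf r}$ into $b$ groups of at most $2K/b$ components. With probability at least $11^{-b}$ this event holds in every group, and then Cauchy–Schwarz gives $\boldsymbol\xi\cdot\tilde{\mathbf r}\ge\theta\|\tilde{\mathbf r}\|_1/\sqrt8$.

Except with probability $e^{-5}$, every $\tilde{\mathbf r}$ has such a $\boldsymbol\xi$ among the $T$ draws. For this vector, $\boldsymbol\xi\cdot\mathbf r\ge(0.95/\sqrt8-0.05)\,\theta>\theta/4$. ■

**Proposition 1** *There are an absolute constant $c_0>0$ and a computable function $N_0$ with the following property. Take a matching system of order $D$ with $J$ states, and a rational $\delta\in(0,1]$. Let $k=2D+1$, $\eta=c_0\delta^2$, $N\ge N_0(k,\delta)$ and $N\le J<N^{k^2}$. For each task we can sample in time $J^{O(1)}$ a dataset with $N$ examples and $J$ or $J+1$ hypotheses, and there is a polynomial time test of outputs, such that:*

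*(i) If the system has a solution, then the dataset is $k$-sparse and every correct output passes the test.*

*(ii) If the system is $(N,\delta)$-inconsistent, then with probability at least $0.98$ no output passes the test.*

*For Task 1 this holds for every allowed $\nu$.*

**Proof** We take $c_0$ small and $N_0$ large enough for the estimates below, and so that all size bounds are at least $k$. If a construction has fewer than $N$ examples, we repeat one of them.

*Task 1.* Let $b=\lfloor(\log_2N)/400\rfloor$ and $K=\lfloor b\delta_1^2/(600\nu^2)\rfloor$. From $\nu\le\eta$ we get $K\ge b$ and $K\ge\eta\ln N/\nu^2$. We also have $K\le bN^{0.98}\le N$ and $11^b\le N^{0.01}$. So Lemma 3 applies with $T=\lfloor(N-1)/(2D)\rfloor$.

Add one hypothesis to the $J$ states, and write $\boldsymbol\alpha=(\boldsymbol\beta,a)$, where $a$ is its weight. The rows of $U$ are

$$(\pm\boldsymbol\xi^\top A_\tau,\;1)\quad\text{for all drawn }\boldsymbol\xi\text{ and all }\tau,\qquad\text{and}\qquad(1,\dots,1,\;-1).$$

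All entries are $\pm1$, and the margin is

$$\min\Big\{a-\max_{\boldsymbol\xi,\tau}|\boldsymbol\xi^\top A_\tau\boldsymbol\beta|,\ \ \mathbf 1\cdot\boldsymbol\beta-a\Big\}\le\min\{a,1-2a\}\le\frac13 .$$

If there is a solution, then $a=1/3$ and weight $1/(3D)$ on each of its $2D$ states attain $1/3$. The test asks for $\|\boldsymbol\alpha\|_1\le1$, size at most $K$ and margin at least $1/3-\nu$. This gives (i).

For (ii), suppose that $\boldsymbol\alpha$ passes. Then $a\ge1/3-\nu$ and

$$1-a\ge\|\boldsymbol\beta\|_1\ge\mathbf 1\cdot\boldsymbol\beta\ge a+1/3-\nu .$$

It follows that $a\le1/3+\nu/2$, and so $|\boldsymbol\xi^\top A_\tau\boldsymbol\beta|\le3\nu/2$ for all $\boldsymbol\xi,\tau$. It also follows that the negative and positive parts of $\boldsymbol\beta$ satisfy $\|\boldsymbol\beta^-\|_1\le3\nu/2$ and $\|\boldsymbol\beta^+\|_1\ge2/3-2\nu\ge1/2$. Hence $|\boldsymbol\xi^\top A_\tau\boldsymbol\beta^+|\le3\nu$ for all $\boldsymbol\xi,\tau$. But Lemmas 2 and 3 give $\tau$ and $\boldsymbol\xi$ with

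$$\boldsymbol\xi^\top A_\tau\boldsymbol\beta^+\ge\frac{\delta_1}8\sqrt{b/K}\ge\frac{\sqrt{600}}8\,\nu>3\nu,$$

which is a contradiction.

*Task 2.* Stack the $A_\tau$ into one matrix $A$. Let $\Pi$ have $N-1$ rows and independent uniform entries from $\{1,\dots,H\}$, where $H$ is the first power of two above $100NJ^N$.

On a fixed subspace of dimension $d\le N-1$, the map $\Pi$ is injective unless a non-zero polynomial of degree $d$ in its entries vanishes. By the Schwartz–Zippel lemma this has probability at most $N/H$. So with probability at least $0.99$, $\Pi$ is injective on the span of every $N-1$ columns of $A$.

Append to $\Pi A$ the negated sum of its rows, and scale the result to a matrix $W$ with entries in $[-\frac12,\frac12]$. Obtain $U$ by adding $1/3$ to every entry. The entries of $U\boldsymbol\alpha$ have average $(\mathbf 1\cdot\boldsymbol\alpha)/3$. Thus for $\|\boldsymbol\alpha\|_1\le1$ the margin is at most $1/3$, with equality exactly when $\boldsymbol\alpha$ is a probability vector and $\Pi A\boldsymbol\alpha=0$.

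The test asks for $\|\boldsymbol\alpha\|_1\le1$, margin $1/3$ and size at most $N-1$. The uniform distribution on a solution has margin $1/3$, which gives (i). A vector that passes has $A\boldsymbol\alpha=0$ by injectivity, so Lemma 2 gives (ii).

*Task 3.* Let $K$ be an integer between the size bound and twice that bound. Put $\epsilon=\delta_1/8$, $B=\lceil8K/\epsilon\rceil$ and $\zeta=\epsilon/B$. Draw $\lceil\ln(200J)/\epsilon\rceil$ hash functions from the states to $[B]$, which suffices for Lemma 1. Draw $O(K\ln J)$ sign vectors as in Lemma 3 with $b=1$. The rows are

$$\tfrac12(\pm\boldsymbol\xi^\top A_\tau+\zeta\mathbf 1^\top)\qquad\text{and}\qquad\tfrac12(\mathbf 1_C+\zeta\mathbf 1)^\top,$$

where $C$ ranges over all buckets of all the hash functions. We use each row once with each label, so that separation with any bias implies $U\boldsymbol\alpha>0$. The number of examples is $O(k^3K\ln N/\delta^2)$, which is at most $N$ for small $c_0$.

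No probability vector has margin above $\zeta/2$, and the uniform distribution on a solution attains this value. The test asks for separation and size at most $K$. This gives (i).

For (ii), scale a vector that passes to $\|\boldsymbol\alpha\|_1=1$. Choose a hash function whose loss on $|\boldsymbol\alpha|$ is at most $\epsilon$. In each of its buckets the negative mass exceeds the positive mass by at most $\zeta$, and the smaller of the two masses is at most the loss in that bucket. So $\|\boldsymbol\alpha^-\|_1\le\epsilon+B\zeta=\delta_1/4$.

Lemma 2, applied to $\boldsymbol\alpha^+$, gives a $\tau$ with

$$\|A_\tau\boldsymbol\alpha\|_1\ge\delta_1(1-\delta_1/4)-\delta_1/4\ge\delta_1/2 .$$

Lemma 3 gives a $\boldsymbol\xi$ with $\boldsymbol\xi^\top A_\tau\boldsymbol\alpha\ge\epsilon/\sqrt K>\zeta$. The row with $-\boldsymbol\xi$ then has negative margin, a contradiction. ■

## 4. Time Bound

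**Theorem 1** *Assume the randomized ETH. There are constants $\eta,c>0$ such that, for every sufficiently large fixed $k$, none of Tasks 1, 2 and 3 can be solved by a randomized algorithm in time $O(M^{ck})$. For Task 1 this remains true for any prescribed rational accuracy $\nu(N)\in[N^{-0.49},\eta]$ that is computable in time polynomial in $N$.*

By the previous section, it suffices to turn a formula into a matching system of order $O(k)$ with $2^{O(n/k)}$ states and an absolute constant $\delta$. We first make unsatisfiability visible in a constant fraction of a set of equality checks, and then hash these checks.

Throughout, $s\ge32$ is a fixed power of $32$, and $n$ is large in terms of $s$. We put

$$S=24s,\qquad\ell=\lceil2n/s^3\rceil,\qquad F=\mathbb F_{1024},\qquad N=|F|^\ell,\qquad V=F^{s\ell}.$$

### 4.1. Equality Checks with a Gap

**Lemma 4** *With probability $1-o(1)$ we can construct, in time $N^{O(S^2)}$, a set of $3S$ players with at most $N^{3S^2}$ states each, and $2S^2$ checks. A check involves two players. Each of them computes a string in $F^{3S\ell}$ from its state, and the check passes if the strings are equal. Each player is in at most $2S$ checks.*

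*If the formula is satisfiable, then some choice of states passes all checks. Otherwise every choice fails more than $S^2/8$ checks.*

The proof adapts known techniques for probabilistically checkable proofs. Vector valued symbols and encoded constraint coefficients are used by Guruswami, Lin, Ren, Sun and Wu (2024; 2025). Algebraic geometry codes give constant rate as in Ben-Sasson et al. (2016), and the use of a third direction follows Ben-Sasson and Sudan (2006). Bafna et al. (2025) obtain a gap with linearly many checks, at a polylogarithmic loss in the exponent. We can afford quadratically many checks and avoid that loss.

**Proof** *The code.* For $s$ a power of $32$ there is a function field over $F$ of genus at most $s$ with at least $31s$ rational places (Garcia & Stichtenoth, 1996). Choose one such place $P_\infty$ and disjoint sets $I=\{1,\dots,s\}$ and $E$ of $s$ and $S$ others.

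By Riemann–Roch there are $\varphi_1,\dots,\varphi_s\in L((3s-1)P_\infty)$ such that $\varphi_i$ is $1$ at $i$ and $0$ on the rest of $I$. Since $s$ is fixed, their values can be built into the reduction. Call a vector valued function on $I\cup E$ *low degree* if each coordinate is a polynomial of degree at most $4$ in the $\varphi_i$. Such a polynomial lies in $L((12s-4)P_\infty)$, so it is zero or has fewer than $S/2$ zeros. Therefore:

(a) Low degree functions that agree on half of $E$ agree on $I\cup E$.

For an $s$-tuple $w$ of vectors, write $\mathrm{Enc}_p(w)=\sum_i\varphi_i(p)w_i$. By (a), this linear encoding stays injective when restricted to half of $E$. Taking a left inverse gives:

(b) For $R\subseteq E$ with $|R|\ge S/2$, there are scalars $\kappa_{jr}$ such that $w_j=\sum_{r\in R}\kappa_{jr}\mathrm{Enc}_r(w)$ for all $w$.

*The table.* Assign each clause to a random row and each variable to a random column of an $s\times s$ table. Every literal occurrence falls into a uniformly random cell, and it shares its clause or variable with at most four others. So the load of a cell has mean $n/s^2$ and variance at most $5n/s^2$. By Chebyshev's inequality, all loads are at most $s\ell$ except with probability $5s^4/n$.

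We store the values of the variables, one per occurrence, in an array $X\in V^{s\times s}$. Each clause is an equation of degree at most $3$ within a row. A variable with $r$ occurrences gives $r-1$ equalities and one equation $x^2=x$ within a column. Padding with zeros, we obtain polynomial maps $Q_i,Q'_j:V^s\to V^s$ of degree at most $3$ such that the formula is satisfiable exactly when some $X$ has

$$Q_i(X_{i\cdot})=0\quad\text{and}\quad Q'_j(X_{\cdot j})=0\qquad\text{for all }i,j\in I.\tag{1}$$

Extend these maps to $p,r\in E$ by $Q_p=\sum_i\varphi_i(p)Q_i$ and $Q'_r=\sum_j\varphi_j(r)Q'_j$. For any $X$, the function

$$w_X(p)=Q_p\Big(\sum_i\varphi_i(p)X_{i\cdot}\Big)$$

is low degree, and $w_X(i)=Q_i(X_{i\cdot})$ for $i\in I$.

*The players.* Let $Z$ be the set of low degree functions into $V$ that vanish on $I$. For each $p\in E$ a row player has states $(u_p,z'_p)\in V^s\times Z$. For each $r\in E$ a column player has states $(v_r,z_r)\in V^s\times Z$. By (a) each has at most $N^{13s^2}$ states. Their *claims* about the pair $(p,r)$ are

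$$a_{pr}=\big(\mathrm{Enc}_r(u_p),\ \mathrm{Enc}_r(Q_p(u_p)),\ z'_p(r)\big),$$
$$b_{pr}=\big(\mathrm{Enc}_p(v_r),\ z_r(p),\ \mathrm{Enc}_p(Q'_r(v_r))\big).$$

We view each claim as an $s$-tuple of vectors in $F^{3\ell}$. For each $q\in E$, a third player has as its state an arbitrary $E\times E$ array over $F^{3\ell}$. One check compares row $p$ of this array with $(\mathrm{Enc}_q(a_{pr}))_{r\in E}$. Another compares column $r$ with $(\mathrm{Enc}_q(b_{pr}))_{p\in E}$. This gives the stated numbers of players, states and checks.

*Satisfiable formulas.* Let $X$ satisfy (1). Put $u_p=\sum_i\varphi_i(p)X_{i\cdot}$ and $z_r(p)=\mathrm{Enc}_r(w_X(p))$, so that $z_r\in Z$. Define $v_r$ and $z'_p$ symmetrically. Then $a_{pr}=b_{pr}$ for all $p,r$. All checks pass when each third player $q$ holds the array of the $\mathrm{Enc}_q(a_{pr})$.

*The converse.* Suppose that at most $S^2/8$ checks fail. Let $P$ and $R$ be the sets of row and column players that fail at most $S/4$ checks. Each has at least $S/2$ members. For $p\in P$ and $r\in R$, at least half of the third players agree with both, so $a_{pr}=b_{pr}$ by (b).

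Take the scalars from (b) for $R$, and put $X_{ij}=\sum_{r\in R}\kappa_{jr}(v_r)_i$. For $p\in P$, the first components of the claims give

$$(u_p)_j=\sum_{r\in R}\kappa_{jr}\mathrm{Enc}_p(v_r)=\sum_i\varphi_i(p)X_{ij}.$$

The second components now give $w_X(p)_j=\sum_{r\in R}\kappa_{jr}z_r(p)$ for $p\in P$. Both sides are low degree, so by (a) they also agree on $I$, where the right side is zero. This proves the row equations in (1).

For $r\in R$ and $p\in P$ we have $\mathrm{Enc}_p(v_r)=\mathrm{Enc}_r(u_p)=\mathrm{Enc}_p(\sum_j\varphi_j(r)X_{\cdot j})$. By (b), $v_r=\sum_j\varphi_j(r)X_{\cdot j}$. The same argument with the third components proves the column equations for this $X$. So the formula is satisfiable. ■

### 4.2. Hashing the Checks

Lemma 4 concerns players that hold a single state. We now allow each player a distribution over $N$ states, while increasing the number of blocks only by a constant factor.

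Let $D=192S$. Draw $D$ random functions $g_\sigma:F^{3S\ell}\to[N^3]$. Lemma 1 applies with $\epsilon=1/64$ and $K=2N$, because $3S\ln\frac{N^2}{128e}\ge\ln(200N^{3S})$ for large $N$.

The left blocks are the state sets of the players, padded to $D$ blocks by players that have one state and are in no check. There is a right block for each $\sigma$. Its states are all vectors $y$ with one entry $y_e\in[N^3]$ for every check $e$. The map $\pi_{i\sigma}$ lists the values under $g_\sigma$ of the strings that player $i$ submits to its checks. The map $\pi'_{i\sigma}$ lists the entries $y_e$ for the same checks.

**Lemma 5** *If the formula is satisfiable, then this matching system has a solution. Otherwise it is $(N,\frac1{3072})$-inconsistent with probability at least $0.99$.*

**Proof** If some states pass all checks, let right block $\sigma$ hold the values of the common strings under $g_\sigma$. This is a solution.

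Now let the formula be unsatisfiable and assume the conclusion of Lemma 1. Take distributions $\mu_i,\mu'_\sigma$ of size at most $N$, and put $t_{i\sigma}=\|\pi_{i\sigma}\mu_i-\pi'_{i\sigma}\mu'_\sigma\|_1$. For each check $e$, let $\omega_e$ be the sum of the distributions of its two strings. It has mass $2$ and size at most $2N$, and it does not depend on $\sigma$.

Fix $\sigma$ and draw $y$ from $\mu'_\sigma$. For each player $i$ there is a coupling of $y$ with a state $\lambda_i\sim\mu_i$ in which $\pi_{i\sigma}(\lambda_i)=\pi'_{i\sigma}(y)$, except with probability $t_{i\sigma}/2$. Draw all the $\lambda_i$ from these couplings, independently given $y$.

Consider a check $e$ for which both couplings succeed. Both strings hash to $y_e$. If the decoder for $g_\sigma$ and $\omega_e$ recovers both, then they are equal and the check passes. The probability that it misses one of the strings is at most $\mathrm{loss}_{g_\sigma}(\omega_e)$. Since a player is in at most $2S$ checks, Lemma 4 gives

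$$\frac{S^2}8\le\mathbb E[\text{number of failed checks}]\le\sum_e\mathrm{loss}_{g_\sigma}(\omega_e)+S\sum_it_{i\sigma}.$$

Average over $\sigma$. By Lemma 1 the first sum averages to at most $2S^2\cdot2/64=S^2/16$. Hence the mismatch is

$$\frac1{D^2}\sum_{i,\sigma}t_{i\sigma}\ge\frac S{16D}=\frac1{3072}.\qquad■$$

### 4.3. The Reduction

**Algorithm 1** Deciding satisfiability with a hypothesis selector

1. **Input:** a formula of length $n$.
2. Build the checks of Lemma 4, and reject if this fails.
3. Build the matching system of Lemma 5 and the dataset of Proposition 1.
4. Run the selector until its time bound is reached.
5. **Output:** "satisfiable" if the result passes the test of Proposition 1, and "unsatisfiable" otherwise.

**Proof of Theorem 1** Let $\delta=1/3072$ and $\eta=c_0\delta^2$. Given $k$, choose the largest power $s$ of $32$ with $2D+1=9216s+1\le k$. Then $s=\Theta(k)$. A $(2D+1)$-sparse dataset is $k$-sparse, and a correct output for $k$ is also correct for $2D+1$.

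Each right block has $N^{6S^2}$ states and no left block has more. For large $n$ we therefore have $N\le J\le M\le N^{7S^2}<N^{(2D+1)^2}$, so Proposition 1 applies. Moreover,

$$\log_2M\le70S^2\ell\le Cn/k$$

for an absolute constant $C$.

Suppose that a selector solves one of the tasks in time $O(M^{ck})$. Algorithm 1 accepts a satisfiable formula with probability at least $2/3-o(1)$ and an unsatisfiable one with probability at most $0.03$. A constant number of repetitions gives bounded error. The running time is $2^{O(n/k)}$ plus a fixed polynomial in the selector's time $O(2^{cCn})$. For small $c$ and large $k$ this is $O(2^{c_En})$, contrary to the assumption. ■

## 5. A Weaker Assumption

The randomized ETH implies that no randomized algorithm detects $t$-cliques in $n$-vertex graphs in time $f(t)\,n^{O(1)}$. This weaker statement is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It still excludes a polynomial running time whose degree is independent of $k$.

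**Theorem 2** *Let $\eta=c_0k^{-8}$. If a randomized algorithm solves one of Tasks 1, 2 and 3 in time $f(k)\,M^{O(1)}$ for a computable $f$, even only on datasets with $M\le N^9$, then $t$-cliques can be detected with bounded error in time $f'(t)\,n^{O(1)}$ for a computable $f'$.*

Here we cannot place all hashes in one state. We write the clique problem as a table, in the manner of Marx (2007), and hash pairs of rows and columns recursively, as in a Merkle (1987) tree.

**Proof** By adding universal vertices, assume that $t=2^h\ge2$ and that the graph has an edge. Let $N$ be the maximum of $n$ and a sufficiently large computable function of $t$. Identify the vertices with elements of $\Sigma=[N^2]$. Draw $R=20t^5$ random functions $g_\sigma:\Sigma^2\to\Sigma$. Lemma 1 applies with $\epsilon=1/(2t^5)$ and $K=t^2N$.

Level $l\in\{0,\dots,h\}$ has a square table of side $t/2^l$, indexed from $0$. For each word $w\in[R]^l$ and each cell $(i,j)$ of level $l$, create a left block $(w,i,j)$ with states $\Sigma\times\Sigma$. At level $0$, keep only the pairs of equal vertices if $i=j$, and only the edges if $i\ne j$.

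For $l<h$, each $w\in[R]^l$ and each cell $(i,j)$ of level $l+1$, create a right block with states $(a_0,a_1,b_0,b_1)\in\Sigma^4$. It is matched as follows:

- for $x,y\in\{0,1\}$, the pair $(a_x,b_y)$ must equal the state of left block $(w,2i+x,2j+y)$;
- for $\sigma\in[R]$, the pair $(g_\sigma(a_0,a_1),g_\sigma(b_0,b_1))$ must equal the state of left block $(w\sigma,i,j)$.

Pad the right side with one-state blocks, and give all other pairs of blocks equal constant maps. The order $D\ge t^2$ depends only on $t$, and $N\le J\le2DN^8<N^9$. A clique gives a solution: assign its vertices to the rows and columns of level $0$, and hash upwards.

Conversely, assume the conclusion of Lemma 1. Let $k=2D+1$, and suppose that some distributions of size at most $N$ have mismatch below $k^{-4}$. Then every matched pair has total variation distance at most $D^2k^{-4}/2\le1/(4t^3)$.

We claim that for each $w\in[R]^l$ there are jointly distributed random vectors $\mathbf a,\mathbf b\in\Sigma^{t/2^l}$ such that the law of every $(a_i,b_j)$ is within total variation distance $(h-l)/t^3$ of the distribution of left block $(w,i,j)$. For $l=h$ there is only one cell, and the claim is immediate.

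For $l<h$, let $\omega$ be the sum of the laws of $(a_0,a_1)$ and of $(b_0,b_1)$ over all right blocks of $w$. It has mass at most $t^2$ and size at most $t^2N$. So some $\sigma$ has $\mathrm{loss}_{g_\sigma}(\omega)\le1/(2t^3)$. Take the random vectors for $w\sigma$ and decode every entry into a pair, using the decoder for $g_\sigma$ and $\omega$.

For each cell, this adds three errors. Replacing the left block of $w\sigma$ by the hashed right block costs $1/(4t^3)$. Decoding costs $1/(2t^3)$. Replacing the projected right block by the left block of $w$ costs $1/(4t^3)$. The sum is $1/t^3$, which proves the claim.

At level $0$, some pair $(a_i,b_j)$ is forbidden with probability at most $t^2h/t^3<1$. So the graph has a $t$-clique.

Thus a graph without a $t$-clique gives an $(N,k^{-4})$-inconsistent system with probability at least $0.99$. We finish with Proposition 1 and steps 4 and 5 of Algorithm 1. ■

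## 6. Conclusion

Under the randomized ETH, and for the accuracies in Task 1, the size bound of TotalBoost$_\nu$ is optimal up to an absolute constant among all algorithms that run in time $f(k)M^{o(k)}$. For exact maximization with real valued hypotheses, the linear programming bound $N$ is optimal as it stands. Any stronger guarantee for efficient feature selection must therefore assume more about the data than the existence of a small optimal ensemble. Our bounds are worst-case and asymptotic. The constants are far from practical, and the proof says nothing about small values such as $k=5$.

The argument also applies to the Euclidean norm. Stack the $A_\tau$ from Section 4 into $A$. The columns of $A/\sqrt D$ are unit vectors, and a solution writes the origin as the average of $2D$ of them. In the inconsistent case, Lemma 2 and Cauchy–Schwarz give

$$\frac1D\|A\boldsymbol\alpha\|_2^2\ge\frac1{DK}\sum_\tau\|A_\tau\boldsymbol\alpha\|_1^2\ge\frac{\delta_1^2}K$$

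for every probability vector of size $K\le N$. The Frank–Wolfe method finds a convex combination of $K$ points within $O(1/\sqrt K)$ of the origin (see Clarkson, 2010). Under the randomized ETH, for large fixed $k$ and $k\le K\le M^{1/k^2}$, improving this rate by a large constant factor takes time $M^{\Omega(k)}$, even when $k$ points represent the origin exactly.

Three questions remain. The first is whether a stronger assumption raises the exponent $ck$ to $(1-o(1))k$. The second is whether the reductions can be made deterministic. The third is whether the same gaps hold for linear equations with unrestricted signs, where no inequalities are available to control the negative weights.
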